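\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1, Informally.} \itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}[1]{\mathbf{1}[#1]}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Atr}{\A^{\mathsf{truthful}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CM}{\mathsf{CM}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\UCal}{\mathsf{UCal}}
\newcommand{\stepCE}{\mathsf{stepCE}}
\newcommand{\stepsub}{\mathsf{stepCE}^{\mathsf{sub}}}
\newcommand{\logCE}{\mathsf{logCE}}
\newcommand{\discCE}{\mathsf{discCE}}
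\newcommand{\LL}{\mathsf{LL}}
\newcommand{\Bern}{\mathsf{Bernoulli}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ps}{p^{\star}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Truthfulness of Decision-Theoretic Calibration Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration measure is \emph{decision-theoretic} if it bounds the regret of every agent who acts on the forecasts, and \emph{truthful} if misreporting gains the forecaster little. Qiao and Zhao~\cite{QZ25} reconciled these properties in the $c$-smoothed setting. Over $T$ steps, their subsampled step calibration error is truthful up to a factor of $O(\sqrt{\log(1/c)})$ and an additive $O(\log^2T\log(T/c))$.

We remove the additive term for their measure, and then determine the best factor over \emph{all} decision-theoretic measures. It depends on the penalty $F\ge\sqrt T$ that correct forecasts of i.i.d.\ events are allowed to receive, and equals
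\[
\Theta\Big(1+F^{-1}\sqrt{T\min\{T,\log(2+1/(c\sqrt T))\}}\Big).
\]
Let $I=\max\{F^2/T,\sqrt{cF^3/T}\}$. When $I$ exceeds a constant multiple of $\log(T/c)$, we achieve the factor $1+e^{-\Omega(I)}$ and prove a matching lower bound on the exponent. For constant $c$, this gives $1+e^{-\Omega(T^{1/4})}$ at the same $O(\sqrt T)$ penalty as step calibration. For every $c\ge e^{-o(T)}$, it gives a complete, sound and decision-theoretic measure with factor $1+o(1)$ and no additive term.
\end{abstract}

\section{Introduction}
The score given to a forecaster matters to two parties. People who act on the forecasts want a low score to certify that trusting them was a good policy. The forecaster wants the score to be low, and may distort the forecasts to make it so. U-Calibration~\cite{KLST23} serves the first party: it is the largest regret of any agent who best-responds to the forecasts. A calibration measure that dominates it up to a constant is called \emph{decision-theoretic}. Truthfulness~\cite{HQYZ24} concerns the second party. A measure is \emph{$(\alpha,\beta)$-truthful} if reporting the true probabilities costs at most $\alpha$ times the optimal expected penalty, plus $\beta$.

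Qiao and Zhao~\cite{QZ25} showed that these requirements conflict when nature can choose probabilities with unlimited precision. Their main theorem is a positive result for the $c$-smoothed setting, in which each probability is drawn from a density bounded by $1/c$. There, the subsampled step calibration error $\stepsub$ is decision-theoretic and $(O(\sqrt{\log(1/c)}),O(\log^2T\log(T/c)))$-truthful. The factor is tight for that measure, so lying can save $\Omega(\sqrt{T\log(1/c)})$. More recently, Gokul, Hartline, Hu, Ullman and Wu~\cite{GHHUW26} constructed measures whose factor is exponentially close to $1$. Those measures are not decision-theoretic. Two questions remain:
\begin{quote}
\emph{Can a measure bound the regret of all agents while making the gain from lying negligible?}

\emph{How much of the $\sqrt{\log(1/c)}$ factor is forced on every decision-theoretic measure?}
\end{quote}
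We answer the first question affirmatively, and the second up to a constant factor.

\subsection{Overview of Results}
Inflating all penalties can improve a ratio, so measures should be compared at a common scale. We say that a measure has \emph{rate $F$} if correctly forecasting i.i.d.\ events costs at most $F$ in expectation. The rate of $\stepsub$ is $\Theta(\sqrt T)$, the lowest possible for a decision-theoretic measure. Our bounds involve two quantities:
\begin{equation}\label{eq:HI}
H=\min\Big\{T,\ \ln\Big(2+\frac1{c\sqrt T}\Big)\Big\},\qquad
I(F)=\max\Big\{\frac{F^2}{T},\ \sqrt{\frac{cF^3}{T}}\Big\}.
\end{equation}
Throughout, $C$ denotes a sufficiently large absolute constant.

\paragraph{The gain from lying can be exponentially small.}
We introduce two measures, $\logCE_F$ and $\discCE_F$. Each is the larger of the worst-case regret and a proper loss capped at $F$. Both are sound and decision-theoretic, have rate $2F$, and are complete when $F=o(T)$. Neither definition involves $c$.

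\begin{informal}{Theorems~\ref{thm:disc} and~\ref{thm:log}}
The measure $\logCE_F$ is $(O(1+\sqrt{TH}/F),0)$-truthful in every $c$-smoothed setting. If $I(F)\ge C\ln(T/c)$, then one of the two measures is $(1+e^{-\Omega(I(F))},0)$-truthful.
\end{informal}

Thus, at the same rate as $\stepsub$, the measure $\logCE_{\sqrt T}$ has factor $O(1)$ for all $c\ge1/\sqrt T$ and factor $1+o(1)$ for all $c\ge C\ln^2T/\sqrt T$. At rate $O(\sqrt{T\log(T/c)})$, no lie under $\discCE_F$ saves more than $T^{-100}$ in expectation over the entire horizon.

\paragraph{No measure does better.}
Our lower bounds apply to arbitrary measures.

\begin{informal}{Theorems~\ref{thm:lb1} and~\ref{thm:lb2}}
Every decision-theoretic measure of rate $F$ has truthfulness factor $\Omega(\sqrt{TH}/F)$. If $c$ and $F/T$ are below a small constant, then in some $c$-smoothed setting, lying saves $\Omega(T^{-2})\,e^{-O(I(F))}$.
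\end{informal}

When $c>F/T$, the second bound uses a forecaster who remembers the probabilities revealed at earlier steps. When $c\le F/T$, it holds for the memoryless forecasters of~\cite{QZ25}. The guarantees for our two measures hold against both kinds.

\paragraph{Step calibration needs no additive term.}
We also sharpen the main theorem of~\cite{QZ25} without changing the measure.

\begin{informal}{Theorem~\ref{thm:step}}
The measure $\stepsub$ is $(O(\sqrt{\log(2/c)}),0)$-truthful in every $c$-smoothed setting.
\end{informal}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Decision-theoretic measure & Rate & Truthfulness in $c$-smoothed settings\\
\midrule
$\stepsub$~\cite{QZ25} & $O(\sqrt T)$ & $(O(\sqrt{\log(1/c)}),\ O(\log^2T\log(T/c)))$\\
$\stepsub$, this work & $O(\sqrt T)$ & $(O(\sqrt{\log(2/c)}),\ 0)$\\
$\logCE_{\sqrt T}$, any $c$ & $O(\sqrt T)$ & $(O(\sqrt H),\ 0)$\\
$\logCE_{\sqrt T}$, $c\ge C\ln^2T/\sqrt T$ & $O(\sqrt T)$ & $(1+e^{-\Omega(c^{1/2}T^{1/4})},\ 0)$\\
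$\discCE_F$, $F\ge C\sqrt{T\ln(T/c)}$ & $O(F)$ & $(1+e^{-\Omega(F^2/T)},\ 0)$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:ext} gives two extensions. One forces every near-optimal forecaster to be close to the truth. The other dispenses with smoothing when the agents' payoffs have bounded precision.

\subsection{Related Work}
Haghtalab, Qiao, Yang and Zhao~\cite{HQYZ24} defined truthfulness for calibration measures and gave an $(O(1),0)$-truthful one. The work closest to ours is~\cite{QZ25}. We use its model, adapt its binary search constructions, and follow its plan of combining chaining with the variance epochs of~\cite{HQYZ24}. Smoothed adaptive adversaries were studied earlier in online learning~\cite{RST11,HRS24}.

Exact truthfulness is possible in the batch setting~\cite{HHW26}. Gokul et al.~\cite{GHHUW26} show that it is impossible in the sequential setting, and report related independent results of Dewasurendra. They also subtract a threshold from the smooth calibration error and add a small squared loss. This gives the factor $1+e^{-\Omega(T^{1-\eps})}$ at rate $T^{1-\eps/2}$, without smoothing. The resulting measure is continuous and complete, so by~\cite{QZ25} it cannot be decision-theoretic. In smoothed settings, Theorem~\ref{thm:disc} attains the same exponent while bounding every agent's regret. Their lower bound on the gain from lying is $\Omega_\rho(\rho^T)$ for each fixed $\rho<1$. It comes from a hybrid argument that finds a profitable lie after a rare history. Theorem~\ref{thm:lb2} is an argument of the same kind that works under smoothing and gives the correct exponent.

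Our measures use classical tools. The representation of proper losses as mixtures of threshold losses is due to Schervish~\cite{Sch89}. The first part of Lemma~\ref{lem:cap} is a form of mixability~\cite{Vov98}, also known as the central condition~\cite{vEGMRW15}. Discounting by the square root of the best cumulative loss resembles the self-confident learning rates of~\cite{ACG02}.

\section{Preliminaries}
\subsection{Smoothed Prediction and Truthfulness}
A random variable in $[0,1]$ is \emph{$c$-smooth} if it has a density bounded by $1/c$, where $c\in(0,1]$. At step $t\in[T]$ of a \emph{$c$-smoothed setting} $\cP$, nature draws a $c$-smooth $\ps_t$ whose law may depend on $x_{1:t-1}$. The forecaster sees $\ps_t$ and predicts $p_t\in[0,1]$. Then $x_t\sim\Bern(\ps_t)$ is revealed. In a \emph{non-smoothed} setting, $\ps_t$ is a function of $x_{1:t-1}$. In a \emph{product distribution}, it is a constant.

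As in~\cite{QZ25}, $p_t$ is a function of $x_{1:t-1}$ and $\ps_t$. A forecaster \emph{with recall} may also use $\ps_{1:t-1}$. Private randomness does not help either kind, since the best seed can be fixed. The forecaster $\Atr$ predicts $p_t=\ps_t$.

A calibration measure is a measurable map $\CM:\{0,1\}^T\times[0,1]^T\to[0,T]$. Let $\err(\cP,\A)$ be its expectation under forecaster $\A$, and put
\[
\OPT(\cP)=\inf_\A\err(\cP,\A),\qquad \gain(\cP)=\err(\cP,\Atr)-\OPT(\cP).
\]
The measure is \emph{$(\alpha,\beta)$-truthful} on a class of settings if $\err(\cP,\Atr)\le\alpha\,\OPT(\cP)+\beta$ throughout the class.

We use completeness and soundness as in~\cite[Definition~2.1]{QZ25}. Let $E(a,b)$ be the expected penalty of the constant forecast $b$ on i.i.d.\ $\Bern(a)$ events. A measure is \emph{complete} if $\CM(x,x)=0$, $E(a,a)=o(T)$ for each $a$, and perfectly calibrated forecasts receive $o(T)$. It is \emph{sound} if $\CM(x,\vec1-x)=\Omega(T)$ and $E(a,b)=\Omega_{a,b}(T)$ for $a\ne b$. It has \emph{rate $F$} if $E(a,a)\le F$ for all $a$.

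\subsection{Regret and Step Calibration}
For a threshold $\alpha\in[0,1]$, define
\[
Y^-_\alpha=\sum_t(x_t-\alpha)\1{p_t<\alpha},\qquad
Y^+_\alpha=\sum_t(\alpha-x_t)\1{p_t\ge\alpha},\qquad
R_\alpha=\max\{Y_\alpha^-,Y_\alpha^+\}.
\]
Let $R=\sup_\alpha R_\alpha\in[0,T]$. By taking one-sided limits, one sees that $R$ is unchanged if $p_t\ge\alpha$ is replaced by $p_t>\alpha$. Hence \cite[Theorem~8]{KLST23} and \cite[Proposition~2.3]{QZ25} give
\[
\tfrac14\UCal\le R\le\tfrac12\UCal.
\]
A measure is therefore decision-theoretic exactly when $\CM\ge\kappa R$ for a constant $\kappa\in(0,1]$.

Let $n_0(t)$ and $n_1(t)$ count the zeros and ones in $x_{1:t}$, and put
\[
L_\alpha=\sum_t\big((1-\alpha)x_t\1{p_t<\alpha}+\alpha(1-x_t)\1{p_t\ge\alpha}\big),\qquad
B_\alpha(t)=\min\{\alpha n_0(t),(1-\alpha)n_1(t)\}.
\]
These are the loss of a two-action agent who switches at $\alpha$ and the loss of that agent's best fixed action. Expanding gives $Y^-_\alpha=L_\alpha-\alpha n_0(T)$ and $Y_\alpha^+=L_\alpha-(1-\alpha)n_1(T)$, so
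\begin{equation}\label{eq:LB}
R_\alpha=L_\alpha-B_\alpha(T).
\end{equation}

The step calibration error is $\stepCE=\sup_\alpha|\sum_t(x_t-p_t)\1{p_t\le\alpha}|$. Its subsampled version $\stepsub$ is its expectation on a uniformly random subset of the steps. Replacing $\alpha$ by $p_t$ in the factors $x_t-\alpha$ and $\alpha-x_t$ can only increase $Y^\pm_\alpha$. Therefore
\begin{equation}\label{eq:Rbounds}
R\le2\,\stepCE\qquad\text{and}\qquad R\le\sum_t|x_t-p_t|.
\end{equation}
We write $u_+=\max\{u,0\}$.

\section{Technical Overview}
\paragraph{Warm-up: a log-loss floor.}
A truthful forecaster suffers some regret from sampling noise, and a liar can avoid it. A decision-theoretic measure cannot subtract this noise, because it must dominate $R$ even when $R$ is tiny. We instead cover the noise with a floor that is itself nearly truthful. The log loss is proper and always at least $R$, but it grows linearly. Capping it at $F$ restores completeness and costs only a factor $1+O(1/F)$ in truthfulness. It remains to bound how far the truthful regret exceeds $F$. Predictions far from $\alpha$ give $Y_\alpha^\pm$ a negative drift, so only a window of width $1/\sqrt T$ matters. This is why $1/c$ improves to $1/(c\sqrt T)$.

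\paragraph{Removing the cost of the cap.}
The cap distorts incentives when the loss may end up on either side of it. To keep the truthful loss well below the cap, we write the log loss as a mixture of threshold losses and discount threshold $\alpha$ at time $t$ by $\min\{1,\sqrt{K/B_\alpha(t-1)}\}$. The discount depends only on past outcomes, so the loss remains proper. Its total is $O(\sqrt{KT})$ with high probability. It still covers the noise: a positive regret at $\alpha$ forces $L_\alpha>B_\alpha(T)$, and the noise at $\alpha$ is of order at most $\sqrt{KL_\alpha}$ except with probability $e^{-\Omega(K)}$.

\paragraph{The exponential lower bound.}
We tilt a truthful process just enough to create regret $\Omega(F)$. The likelihood ratio has second moment $e^{O(I(F))}$, so a nearly truthful measure must remain nearly truthful on tilted histories. We then correct the tilted forecasts one at a time in two ways. The first replaces each forecast by its calibrated value. The second replaces it by a calibrated forecast that is much more informative. Truthfulness forces the second correction to save about four times as much as the first. But the first already saves at least half of the whole penalty, so the second would make the penalty negative.

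\section{Non-truthfulness of Every Decision-Theoretic Measure}
In this section, $\CM\ge\kappa R$ is any measure of rate $F\ge\sqrt T$.

\subsection{Non-truthfulness from Binary Search}
We confine the blockwise search of~\cite[Proposition~5.5]{QZ25} to a narrow window, and stop it before the events become distinguishable from fair coins.

\begin{theorem}\label{thm:lb1}
There is an absolute constant $a>0$ such that, for every $c\le a/(2\sqrt T)$, some $c$-smoothed setting $\cP$ satisfies $\OPT(\cP)\le4F$ and $\err(\cP,\Atr)=\Omega(\kappa\sqrt{TH})$.
\end{theorem}

\begin{proof}
Let $a\le1/8$ be chosen below. Put $\delta=a/\sqrt T$ and $k=\min\{T,\lfloor\log_2(\delta/c)\rfloor\}$. Then $k\ge1$ and $k=\Theta(H)$.

\paragraph{The search.}
Split $[T]$ into $k$ consecutive blocks, each of length at least $T/(2k)$. In block $i$, draw $\ps_t$ uniformly from $[w_i-c/2,w_i+c/2]$, and let $S_i$ be the sum of $x_t-w_i$ over the block. Set $w_1=1/2$. Set $w_{i+1}=w_i+2^{-i}\delta$ if $S_i>0$, and $w_{i+1}=w_i-2^{-i}\delta$ otherwise.

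All $w_i$ are within $\delta$ of $1/2$. For $\alpha=w_{k+1}$ and $i\le k$, we have $|\alpha-w_i|\ge2^{-k}\delta\ge c$, and $w_i<\alpha$ exactly when $S_i>0$. So truthful forecasts satisfy
\[
R\ge Y^-_\alpha\ge X-2a\sqrt T,\qquad\text{where } X=\sum_i(S_i)_+.
\]
Given the earlier blocks, $S_i$ is a centered binomial with parameter in $[3/8,5/8]$. The inequality $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}$ then gives $\E X\ge b\sqrt{Tk}$ for an absolute $b>0$ that does not depend on $a$. Also, $\E X^2\le k\sum_i\E S_i^2\le kT/4$.

\paragraph{Stopping the search.}
Let $w(t)$ be the center used at step $t$. The likelihood ratio of $x_{1:t}$ against fair coins is $\Lambda_t=\prod_{s\le t}\big(1+4(w(s)-\frac12)(x_s-\frac12)\big)$. It satisfies
\[
\ln\Lambda_t\le4a^2+\sum_{s\le t}4(w(s)-\tfrac12)(x_s-w(s)).
\]
The sum is a martingale of variance at most $4a^2$. By Kolmogorov's inequality, the event $\mathcal E=\{\max_t\Lambda_t>e\}$ has probability at most $16a^2$.

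Let $\cP$ follow the search until $\Lambda_t>e$, and use the center $1/2$ from then on. Under $\cP$, the likelihood ratio of $x$ against fair coins is at most $e(1+2\delta)\le4$. The constant forecast $1/2$ therefore costs at most $4F$. Outside $\mathcal E$, the stopped and unstopped processes agree. Since $R\ge0$, Cauchy--Schwarz gives
\[
\E_\cP R\ge\E X-\E[X\mathbf 1_{\mathcal E}]-2a\sqrt T\ge(b-4a)\sqrt{Tk}.
\]
Take $a=\min\{1/8,b/8\}$.
\end{proof}

\subsection{Non-truthfulness from Rare Histories}
\begin{theorem}\label{thm:lb2}
Suppose that $c\le1/300$ and $F\le\kappa T/400$. For forecasters with recall,
\[
\sup_{c\text{-smoothed }\cP}\gain(\cP)\ \ge\ \frac1{36T^2}\exp\big(-1600\,I(F)/\kappa^2\big).
\]
If $c\le F/T$, the same bound holds without recall.
\end{theorem}

\begin{proof}
Call the supremum $\eps$. We may assume $\eps\le1$. Put
\[
D=4F/\kappa,\qquad w=\max\{3c,D/T\},\qquad\delta=\sqrt{wD/T},\qquad\lambda=10\delta.
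\]
Then $\delta\le w\le1/100$ and $T\delta^2/w=D$.

\paragraph{Four laws of a forecast and an outcome.}
Under $\mu$, the forecast $p$ is uniform on $[\frac12,\frac12+w]$ and $x\sim\Bern(p)$. Let $J=[\frac12,\frac12+\delta)$. Let $\nu$ have density proportional to $1+\lambda x\1{p\in J}$ with respect to $\mu$. Write $q=q(p)=\Pr_\nu[x=1\mid p]$. Outside $J$ we have $q=p$. On $J$,
\[
q=\frac{(1+\lambda)p}{1+\lambda p},\qquad q-p=\frac{\lambda p(1-p)}{1+\lambda p}\in[2\delta,3\delta].
\]
In particular, $0.5\le p\le q\le0.54$. Let $Q$ be the law of $(q,x)$ under $\nu$.

For the last law, draw $p$ from its $\nu$-marginal and let $h=\frac43(q-\frac18)\in[\frac12,1]$. Draw $z$ uniformly from $[\frac34,1]$ with probability $h$, and from $[0,\frac14]$ otherwise. Then draw $x\sim\Bern(z)$. Let $Z$ be the law of $(z,x)$. Since $\E[z\mid p]=q$, the pair $(p,x)$ in this coupling has law $\nu$.

Under $\mu$ or $\nu$, the density of $p$ is at most $1.1/w$. Since $q'(p)\ge1/1.1$ on $J$, the density of $q$ is at most $(1.21+1.1)/w$. The density of $z$ is at most $4$. So $p$, $q$ and $z$ are all $c$-smooth, and each of $\mu,Q,Z$ describes one step of truthful forecasting.

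\paragraph{Two sequences of hybrids.}
Let $D_s$ be the expectation of $\CM$ under $\nu^s\otimes Q^{T-s}$. Let $A_s$ be its expectation under $\nu^s\otimes Z^{T-s}$. Then $A_T=D_T$ and $A_0\ge0$.

Under $Q^T$ the outcomes are i.i.d., so a constant forecast costs at most $F$ and the truthful forecast costs at most $F+\eps$. Under $\nu^T$ we have $\E Y^-_{1/2+\delta}\ge T\delta\Pr_\nu[p\in J]\ge T\delta^2/w=D$. Therefore
\begin{equation}\label{eq:ends}
D_0\le2F,\qquad D_T\ge4F.
\end{equation}

\paragraph{Lying once after a tilted history.}
Fix $s\in[T]$. For $P\in\{Q,Z\}$, let $V^P_x(r)$ be the expected penalty when the first $s-1$ pairs are drawn from $\nu$, pair $s$ equals $(r,x)$, and the later pairs are drawn from $P$. For $P_0,P_1\in\{Q,Z\}$, define
\[
G_{P_0,P_1}(u,r)=(1-u)\big(V_0^{P_0}(u)-V_0^{P_0}(r)\big)+u\big(V_1^{P_1}(u)-V_1^{P_1}(r)\big).
\]
Let $\chi=e^{100D\delta}$ and $\eta=2\sqrt{T\chi\eps}$. We claim that every random pair $(u,r)$ with $u$ being $c$-smooth satisfies
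\begin{equation}\label{eq:onelie}
\E\,G_{P_0,P_1}(u,r)_+\le\eta.
\end{equation}
It suffices to prove this without the positive part, because we may replace $r$ by $u$ wherever $G_{P_0,P_1}(u,r)<0$.

Consider the $c$-smoothed setting that follows $\mu$ before step $s$, draws $\ps_s$ from the law of $u$, and follows $P_{x_s}$ afterwards. Let $\Lambda$ be the likelihood ratio of $\nu^{s-1}$ to $\mu^{s-1}$ at the observed history. The one-step ratio has variance at most $\lambda^2\delta/w$, so $\E_\mu\Lambda^2\le\chi$.

Let $g\in[-T,T]$ be the expected saving, given the history, from reporting $r$ at step $s$ and being truthful at all other steps. Here $r$ is sampled from its conditional law given $u=\ps_s$. A forecaster may tell this lie exactly when $\Lambda>y$. Hence $\E_\mu[g\1{\Lambda>y}]\le\eps$ for every $y$. For any $M>0$,
\[
\E\,G_{P_0,P_1}(u,r)=\E_\mu[\Lambda g]=\int_0^\infty\E_\mu\big[g\1{\Lambda>y}\big]\,dy\le M\eps+\int_M^\infty\frac{T\chi}{y^2}\,dy.
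\]
Taking the infimum over $M$ proves \eqref{eq:onelie}. If $c\le F/T$, then $\delta=w$. In that case $\Lambda$ depends only on $x_{1:s-1}$, and the forecaster needs no recall.

\paragraph{Comparing the increments.}
Draw $p$ from its $\nu$-marginal, and let $a^P=V_1^P(p)-V_1^P(q)$ and $b^P=V_0^P(q)-V_0^P(p)$. Applying \eqref{eq:onelie} to $G_{Q,Q}(p,q)$, $G_{Q,Z}(q,p)$ and $G_{Z,Z}(q,p)$ shows that each of
\[
e_1=\big(pa^Q-(1-p)b^Q\big)_+,\quad e_2=\big((1-q)b^Q-qa^Z\big)_+,\quad e_3=\big((1-q)b^Z-qa^Z\big)_+
\]
has expectation at most $\eta$. Since $q\le0.54$,
\[
b^Q\le1.2\,(a^Z)_++2.2\,e_2,\qquad b^Z\le1.2\,(a^Z)_++2.2\,e_3.
\]
Using $0\le(q-p)/p\le0.06$, we obtain
\begin{equation}\label{eq:Dinc}
D_s-D_{s-1}=\E\big[qa^Q-(1-q)b^Q\big]\le\E\Big[\frac{q-p}{p}\,b^Q+\frac qp\,e_1\Big]\le\frac1{12}\E(a^Z)_++2\eta.
\end{equation}

In the coupling that defines $Z$, let $r=q$ if $z\ge3/4$ and $a^Z>0$, and let $r=p$ otherwise. We have $A_{s-1}=\E V^Z_x(z)$ and $A_s=\E V_x^Z(p)$. By \eqref{eq:onelie} for $G_{Z,Z}(z,r)$, we also have $A_{s-1}\le\E V_x^Z(r)+\eta$. Given $p$ and the event $z\ge3/4$, the outcome is $1$ with probability $7/8$. Thus
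\begin{equation}\label{eq:Ainc}
A_s-A_{s-1}\ge\E\Big[h\,\1{a^Z>0}\Big(\frac78a^Z-\frac18b^Z\Big)\Big]-\eta\ge\frac13\E(a^Z)_+-2\eta.
\end{equation}

Together, \eqref{eq:Dinc} and \eqref{eq:Ainc} give $D_s-D_{s-1}\le\frac14(A_s-A_{s-1})+3\eta$. Summing over $s$ gives $\frac34D_T\le D_0+3T\eta$. By \eqref{eq:ends}, $F\le3T\eta$, and so $\eps\ge F^2/(36T^3\chi)\ge1/(36T^2\chi)$. Finally, $D\delta\le16I(F)/\kappa^2$.
\end{proof}

\section{Regret with a Log-Loss Floor}
Let $\omega_t:(0,1)\to[0,1]$ be measurable functions determined by $x_{1:t-1}$. The associated \emph{weighted log loss} is $\Phi=\sum_tS_t(x_t,p_t)\in[0,\infty]$, where
\[
S_t(1,p)=\int_p^1\frac{\omega_t(\beta)}{\beta}\,d\beta,\qquad S_t(0,p)=\int_0^p\frac{\omega_t(\beta)}{1-\beta}\,d\beta.
\]
The choice $\omega_t\equiv1$ gives the usual log loss $\LL$, which satisfies $\LL\ge\sum_t|x_t-p_t|$. For $T\ge16$ and $\sqrt T\le F\le T$, define
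\[
\logCE_F=\max\{R,\ \min\{\LL,F\}\}.
\]
For $32\sqrt T\le F\le T$, put
\[
K=\frac{F^2}{1024\,T}\ge1,\qquad\varphi(u)=\min\{1,\sqrt{K/u}\},\qquad\varphi(0)=1.
\]
Let $W$ be the weighted log loss with the discounts $\omega_t(\beta)=\varphi(B_\beta(t-1))$, and define
\[
\discCE_F=\max\{R,\ \min\{W,F\}\}.
\]
A star on a loss, as in $W^\star$, denotes its value for the truthful forecaster. All results in this section allow forecasters with recall.

\subsection{Both Measures are Complete, Sound and Decision-Theoretic}
\begin{proposition}\label{prop:basic}
Both measures are sound, are at least $\UCal/4$, and have rate $2F$. They are complete if $F=o(T)$.
\end{proposition}

\begin{proof}
Both lie between $R$ and $\max\{R,F\}\le T$, and both vanish when $p=x$. By \eqref{eq:Rbounds}, $R=0$ for perfectly calibrated forecasts, and $\E R\le\sqrt T$ for the correct constant forecast. This gives the rate and completeness.

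If $p=\vec1-x$, then \eqref{eq:LB} gives $R_{1/2}\ge T/4$. For the constant forecast $b$ on $\Bern(a)$ events, fix a rational $\alpha$ strictly between $a$ and $b$. Then $\E R_\alpha\ge|a-\alpha|T$.
\end{proof}

By \eqref{eq:Rbounds}, the algorithm of~\cite{QZ25} with expected step calibration error $O(\sqrt{T\log T})$ achieves $F+O(\sqrt{T\log T})$ under either measure, even against adversarial events.

\subsection{Capped Losses are Nearly Truthful}
\begin{lemma}\label{lem:cap}
In any setting, let $\Phi$ be a weighted log loss evaluated on any forecaster. Then
\[
\E\,e^{\Phi^\star-\Phi}\le1\qquad\text{and}\qquad\E\min\{\Phi^\star,F\}\le\E\min\{\Phi,F\}+\Pr[\Phi^\star>F-1].
\]
\end{lemma}

\begin{proof}
Note that $\Phi^\star$ is almost surely finite. Condition on the past and on $\ps_t=p\in(0,1)$. For a report $r\in(0,1)$, let $u=S_t(1,p)-S_t(1,r)$ and $v=S_t(0,r)-S_t(0,p)$. Step $t$ multiplies $e^{\Phi^\star-\Phi}$ by a factor whose conditional mean is $f(r)=pe^u+(1-p)e^{-v}$. This function is locally absolutely continuous, and almost everywhere
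\[
f'(r)=\omega_t(r)\,e^{-v}\Big(\frac pr\,e^{u+v}-\frac{1-p}{1-r}\Big).
\]
The sum $u+v=\int_p^r\frac{\omega_t(\beta)}{\beta(1-\beta)}d\beta$ lies between $0$ and $\ln\frac{r(1-p)}{p(1-r)}$. So $f'\ge0$ below $p$ and $f'\le0$ above $p$, which gives $f\le f(p)=1$. The reports $r\in\{0,1\}$ follow by taking limits. If $p\in\{0,1\}$, the truthful loss at this step is $0$ and the factor is at most $1$. Iterating over $t$ proves the first claim.

The second claim follows from the first and from the pointwise inequality
\[
\min\{a,F\}-\min\{b,F\}\le e^{a-b}-1+\1{a>F-1}.
\]
If $a>F-1$, the left side is at most $(a-b)_+\le e^{a-b}$. If $a\le F-1$ and $b\le F$, it equals $a-b\le e^{a-b}-1$. If $a\le F-1$ and $b>F$, it is at most $-1$.
\end{proof}

\subsection{An Exponentially Small Gain from Lying}
\begin{theorem}\label{thm:disc}
Under $\discCE_F$, every $c$-smoothed setting satisfies
\[
\gain(\cP)\le T^3c^{-1}e^{-K/32},
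\]
and the measure is $(1+4T^3c^{-2}e^{-K/32},\,0)$-truthful on these settings. On every product distribution, the gain is at most $5T^3e^{-K/16}$.
\end{theorem}

Let $\mathcal L$ be the set of powers of two in $(\frac18\sqrt{K/T},\frac14]$, so that $|\mathcal L|\le T$. Call a threshold $\alpha$ \emph{balanced} if both $U=\{t:p_t<\alpha\}$ and its complement satisfy
\begin{equation}\label{eq:bal}
\Big|\sum_{t\in U}(x_t-p_t)\Big|\le\lambda\sum_{t\in U}|x_t-p_t|+\frac K{16\lambda}\qquad\text{for all }\lambda\in\mathcal L.
\end{equation}
The proof rests on two lemmas, which we prove afterwards.

\begin{lemma}\label{lem:cover}
If $\alpha\in(0,1)$ is balanced, then $R_\alpha\le W$.
\end{lemma}

\begin{lemma}\label{lem:small}
In every setting, $\Pr[W^\star>F-1]\le e^{-K}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
For truthful forecasts, $R_0=R_1=0$ almost surely. Let $\pi$ be the probability that some threshold is unbalanced for these forecasts. By the two lemmas, the truthful penalty equals $\min\{W^\star,F\}$ except with probability $\pi+e^{-K}$. Every forecaster pays at least $\min\{W,F\}$. So Lemmas~\ref{lem:cap} and~\ref{lem:small} give
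\begin{equation}\label{eq:gain}
\gain(\cP)\le T\pi+(T+1)e^{-K}.
\end{equation}

\paragraph{One threshold.}
Fix $\alpha$, one of its two sets $U$, a sign $\sigma\in\{\pm1\}$, and $\lambda\in\mathcal L$. Membership of $t$ in $U$ is known before $x_t$ is drawn. Hence $\prod_{t\in U}(1+\sigma\lambda(x_t-\ps_t))$ has mean $1$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, its logarithm is at least
\[
\sigma\lambda\sum_{t\in U}(x_t-\ps_t)-\lambda^2\sum_{t\in U}|x_t-\ps_t|.
\]
A violation of \eqref{eq:bal} makes one of these products exceed $e^{K/16}$. By Markov's inequality and a union bound, in any setting,
\begin{equation}\label{eq:one}
\Pr[\alpha\text{ is unbalanced}]\le4Te^{-K/16}.
\end{equation}

\paragraph{All thresholds.}
On a product distribution, the thresholds induce at most $T+1$ fixed splits of $[T]$. So $\pi\le4T(T+1)e^{-K/16}$. In a $c$-smoothed setting, Fact~\ref{fact:smooth}(ii) with $N=\lceil e^{K/32}\rceil$ gives
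\[
\pi\le\frac{T^2}{2Nc}+4T(N+1)e^{-K/16}\le\Big(\frac{T^2}{2c}+12T\Big)e^{-K/32}.
\]
The range of $F$ forces $T\ge1024$, so both bounds on the gain follow from \eqref{eq:gain}.

\paragraph{The multiplicative bound.}
Since $\omega_1\equiv1$, every forecaster pays at least $|x_1-p_1|$. Hence $\OPT(\cP)\ge\E\min\{\ps_1,1-\ps_1\}\ge c/4$ by Fact~\ref{fact:smooth}(i). Dividing the gain by $c/4$ finishes the proof.
\end{proof}

\paragraph{Remaining proofs.}
We first show that $W$ covers the regret, and then that it stays below the cap.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $g=\varphi(B_\alpha(T))\in[\sqrt{K/T},1]$. For $\beta\ge\alpha$ we have $B_\beta(t-1)\le(\beta/\alpha)B_\alpha(T)$, so $\omega_t(\beta)\ge g\alpha/\beta$. A step with $x_t=1$ and $p_t<\alpha$ therefore adds at least $\int_\alpha^1g\alpha\beta^{-2}d\beta=g(1-\alpha)$ to $W$. Similarly, $\omega_t(\beta)\ge g(1-\alpha)/(1-\beta)$ for $\beta\le\alpha$, so a step with $x_t=0$ and $p_t\ge\alpha$ adds at least $g\alpha$. Thus
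\[
W\ge gL_\alpha.
\]
If $R_\alpha\le0$ or $g=1$, we are done by \eqref{eq:LB}. Otherwise, $K=g^2B_\alpha(T)\le g^2L_\alpha$.

Suppose that $R_\alpha=Y^-_\alpha$, and let $U=\{t:p_t<\alpha\}$. On $U$ we have $x_t-\alpha\le x_t-p_t$, and the map $y\mapsto y-\lambda|y|$ is increasing. So \eqref{eq:bal} gives
\[
R_\alpha\le\lambda\sum_{t\in U}|x_t-\alpha|+\frac K{16\lambda}.
\]
Since $\sum_{t\in U}(x_t-\alpha)>0$, we have $\sum_{t\in U}|x_t-\alpha|\le2\sum_{t\in U}(x_t-\alpha)_+\le2L_\alpha$. Choosing $\lambda\in\mathcal L\cap(g/8,g/4]$ yields
\[
R_\alpha\le\frac{gL_\alpha}2+\frac K{2g}\le gL_\alpha\le W.
\]
If $R_\alpha=Y^+_\alpha$, argue in the same way on the complement of $U$, where $\alpha-x_t\le p_t-x_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $W_0$ and $W_1$ be the weighted log losses with weights $\varphi(\beta n_0(t-1))$ and $\varphi((1-\beta)n_1(t-1))$. Then $W\le W_0+W_1$. We exhibit a forecaster for which $W_0\le14\sqrt{KT}$ on every sequence.

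At step $t$, let $j=n_0(t-1)+1\in[T]$ and predict $r=1-j/(2T)\ge1/2$. The weight at $\beta$ is at most $\sqrt{2K/(\beta j)}$. An outcome of $1$ costs at most
\[
\sqrt{\frac{2K}j}\int_r^1\beta^{-3/2}d\beta\le\frac{2\sqrt{Kj}}T\le2\sqrt{\frac KT},
\]
so the ones cost at most $2\sqrt{KT}$ in total. An outcome of $0$ costs at most
\[
\sqrt{\frac{2K}j}\int_0^r\frac{d\beta}{\sqrt\beta\,(1-\beta)}=\sqrt{\frac{2K}j}\,\ln\frac{(1+\sqrt r)^2}{1-r}\le\sqrt{\frac{2K}j}\,\ln\frac{8T}j.
\]
Each $j$ occurs with at most one zero. So the zeros cost at most
\[
\sqrt{2K}\int_0^Ty^{-1/2}\ln(8T/y)\,dy=\sqrt{2KT}\,(2\ln8+4)\le12\sqrt{KT}.
\]

Lemma~\ref{lem:cap}, applied to this forecaster, gives $\E e^{W_0^\star}\le e^{14\sqrt{KT}}$. The same holds for $W_1^\star$ by symmetry. By Cauchy--Schwarz, $\E e^{W^\star/2}\le e^{14\sqrt{KT}}$. Since $F=32\sqrt{KT}$ and $1\le K\le T$, Markov's inequality gives $\Pr[W^\star>F-1]\le e^{1/2-2\sqrt{KT}}\le e^{-K}$.
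\end{proof}

\subsection{The Optimal Factor at Every Rate}
The analysis of $\logCE_F$ needs two bounds on the regret of the truthful forecaster. We prove them in Appendix~\ref{sec:regret}.

\begin{lemma}\label{lem:regret}
For truthful forecasts over at most $T$ steps of a $c$-smoothed setting, $\E R=O(\sqrt{TH})$. Moreover, $\Pr[R>s+1]\le7Tc^{-1}e^{-I(s)/4}$ for all $s\in(0,T]$.
\end{lemma}

\begin{theorem}\label{thm:log}
For every $c\in(0,1]$, the measure $\logCE_F$ is $(O(1+\sqrt{TH}/F),0)$-truthful in $c$-smoothed settings. If $c\ge8F/T$, it is $(1+O(T^2/c)\,e^{-I(F)/8},\,0)$-truthful. On product distributions, it is $(O(1),0)$-truthful.
\end{theorem}

\begin{proof}
Let $m=\E\min\{\LL^\star,F\}$. Lemma~\ref{lem:cap} and Markov's inequality give $\OPT\ge m-m/(F-1)\ge2m/3$. Since $R\le\LL$, we have $\logCE_F=\min\{\LL,F\}+(R-F)_+$. So the truthful error equals $m+\E(R-F)_+$.

\paragraph{Charging the excess regret to the floor.}
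Let $\tau$ be the first $t$ with $\sum_{s\le t}|x_s-\ps_s|\ge F/2$, or $\infty$ if there is none. Then $\Pr[\tau\le T]\le2m/F$. Let $R'$ be the value of $R$ on the steps after $\tau$. The quantity $R$ is subadditive under concatenation. By \eqref{eq:Rbounds}, the steps up to $\min\{\tau,T\}$ contribute at most $F/2+1\le F$. Hence
\[
(R-F)_+\le\1{\tau\le T}\,R'.
\]
Given the history up to $\tau$, the remaining steps form a $c$-smoothed setting. Lemma~\ref{lem:regret} therefore gives $\E(R-F)_+=O(m\sqrt{TH}/F)$, which proves the first claim.

On a product distribution, sort the remaining steps by $\ps_t$. Doob's $L^2$ inequality bounds their expected step calibration error by $\sqrt T$. So $\E(R-F)_+\le(2m/F)\cdot2\sqrt T\le4m$, which proves the last claim.

\paragraph{The case $c\ge8F/T$.}
By Fact~\ref{fact:smooth}(i), the probability that a forecaster assigns to the realized outcome has conditional mean at most $1-c/4$ at each step. Every forecaster thus has $\E e^{-\LL}\le e^{-cT/4}\le e^{-2F}$, and so $\Pr[\LL<F]\le e^{-F}$. It follows that $\OPT\ge F(1-e^{-F})$. By Lemma~\ref{lem:regret}, the truthful error is at most $F+7T^2c^{-1}e^{-I(F-1)/4}$. The claim follows from $I(F-1)\ge I(F)/2$ and $I(F)\le F$.
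\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $T\ge16$ and $\sqrt T\le F\le T$. Let $\rho$ be the infimum of all $\alpha\ge1$ for which some measure $\CM\ge R$ of rate $2F$ is $(\alpha,0)$-truthful in $c$-smoothed settings. Then
\[
\rho=\Theta\big(1+\sqrt{TH}/F\big).
\]
If also $c\le1/300$, $F\le T/800$ and $I(F)\ge C\ln(T/c)$, then
\[
\rho=1+e^{-\Theta(I(F))},
\]
where for this second formula forecasters have recall if $c>F/T$.
\end{corollary}

\begin{proof}
The first formula follows from Theorems~\ref{thm:lb1} and~\ref{thm:log}. When $c>a/(2\sqrt T)$, we have $H=O(1)$ and the lower bound is trivial.

For the second, the lower bound follows from Theorem~\ref{thm:lb2} and $\OPT\le T$. The upper bound is Theorem~\ref{thm:log} when $c\ge8F/T$. Otherwise $I(F)\le\sqrt8\,F^2/T=O(K)$, and Theorem~\ref{thm:disc} applies. In each case, the assumption on $I(F)$ absorbs the polynomial factors.
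\end{proof}

\subsection{Two Extensions}\label{sec:ext}
A small gain from lying does not by itself mean that lying is punished. Adding a squared loss, as in~\cite{GHHUW26}, ensures that it is. The measure can also be made to detect any step calibration error above $F$.

\begin{proposition}
Let $\CM=\frac12\max\{\discCE_F,\ \stepCE-F\}+\frac F{2T}\sum_t(x_t-p_t)^2$. This measure is sound and decision-theoretic, has rate $O(F)$, and is complete if $F=o(T)$. In every $c$-smoothed setting, every forecaster $\A$ satisfies
\[
\err(\cP,\A)-\err(\cP,\Atr)\ge\frac F{2T}\,\E\sum_t(p_t-\ps_t)^2-T^3c^{-1}e^{-K/32}.
\]
\end{proposition}

\begin{proof}
The basic properties follow as in Proposition~\ref{prop:basic}. If all thresholds are balanced, then \eqref{eq:bal} with the smallest $\lambda\in\mathcal L$ gives $\stepCE\le\sqrt{KT}\le F$. So \eqref{eq:gain} also holds for the maximum in the first term. The expected squared loss of $\A$ exceeds that of $\Atr$ by exactly $\E\sum_t(p_t-\ps_t)^2$.
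\end{proof}

The proof of \eqref{eq:gain} and \eqref{eq:one} did not use smoothing. We can therefore limit the precision of the agents instead of that of nature. A \emph{$b$-bit agent} has payoffs $u(a,x)\in[-1,1]$ that are multiples of $2^{-b}$. It best-responds to each forecast, breaking ties toward the larger value of $u(a,1)-u(a,0)$.

\begin{proposition}
For every integer $0\le b\le K/64$, there is a measure of rate $2F$ that is at least a quarter of the regret of every $b$-bit agent and is $(1,80T^2e^{-K/32})$-truthful in all non-smoothed settings. It is complete if $F=o(T)$ and sound if $b\to\infty$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the set of fractions in $(0,1]$ with denominator at most $2^{b+2}$. Then $|\Gamma|\le4^{b+2}\le16e^{K/32}$. In the definition of $\discCE_F$, replace $R$ by $\max_{\alpha\in\Gamma}R_\alpha$. Inequality \eqref{eq:gain} now holds with $\pi$ counting only thresholds in $\Gamma$, and \eqref{eq:one} gives $\pi\le64Te^{-K/32}$. This proves truthfulness. The rate, completeness and soundness follow as in Proposition~\ref{prop:basic}.

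As the forecast increases, a $b$-bit agent passes through actions $a_0,\dots,a_k$. It switches to $a_i$ at a point $\alpha_i\in(0,1]$, and $u(a_i,x)-u(a_{i-1},x)=\Delta_i(x-\alpha_i)$ with $\Delta_i>0$ and $\sum_i\Delta_i\le4$. Both $\Delta_i$ and $\Delta_i\alpha_i$ are multiples of $2^{-b}$, so $\alpha_i\in\Gamma$. Some $a_j$ is a best fixed action in hindsight. The regret against it is $\sum_{i\le j}\Delta_iY^-_{\alpha_i}+\sum_{i>j}\Delta_iY^+_{\alpha_i}$, which is at most four times the measure.
\end{proof}

\section{Step Calibration Without an Additive Term}
For truthful forecasts $p_t=\ps_t$, weights $y_t\in\{0,1\}$ and an interval $J$, write
\[
M(J)=\sum_ty_t(x_t-p_t)\1{p_t\in J}.
\]
The following chaining bound, proved in Appendix~\ref{sec:chain}, has no lower-order terms. It handles the fine scales by counting pairs of nearby forecasts.

\begin{lemma}\label{lem:chain}
In a $c$-smoothed setting, let each $y_t$ be determined by the history before step $t$. Suppose that $\sum_ty_t\le n$ always and that $\E\sum_ty_t|x_t-p_t|\le v$, where $n,v\ge1$. Partition $[0,1)$ into half-open cells of equal length $d$. Then
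\[
\E\max_{\text{cells }J}\ \sup_\alpha\big|M(J\cap[0,\alpha))\big|=O\Big(\sqrt{v\ln\big(2+nd/(cv)\big)}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:step}
For every $c\in(0,1]$, the measure $\stepsub$ is $(O(\sqrt{\ln(2/c)}),0)$-truthful in $c$-smoothed settings.
\end{theorem}

\begin{proof}
Let $\Var_t=\sum_{s\le t}\ps_s(1-\ps_s)$ and $\gamma(u)=\min\{u,\sqrt u\}$. By \cite[Lemma~5.3]{QZ25}, which rests on \cite[Theorem~6.5]{HQYZ24}, every setting satisfies $\OPT(\cP)=\Omega(\E\gamma(\Var_T))$ under $\stepsub$. We bound the truthful error for each fixed subsample $S\subseteq[T]$.

\paragraph{Epochs.}
Let $U_t=\Var_t+ct$, whose increments are at most $5/4$. Epoch $0$ consists of the steps with $U_{t-1}<1$. Epoch $j\ge1$ consists of those with $2^{j-1}\le U_{t-1}<2^j$. The step calibration error is subadditive over epochs.

Epoch $0$ contributes at most its sum of $|x_t-\ps_t|$. This has expectation at most $2\E\min\{U_T,9/4\}=O(\E\gamma(U_T))$.

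For $j\ge1$, condition on the history at the start of epoch $j$, and let $y_t$ indicate the steps of $S$ in that epoch. During the epoch, $U_t$ grows by at most $2^{j+1}$. So Lemma~\ref{lem:chain} applies with $n=2^{j+1}/c$, $v=2^{j+2}$ and $d=1$. Almost surely all $\ps_t<1$, so strict and weak thresholds give the same supremum. The epoch thus contributes $O(\sqrt{2^j\ln(2/c)})$ in conditional expectation. It is empty unless $U_T\ge2^{j-1}$, and $\sum_{j\ge1}2^{j/2}\1{U_T\ge2^{j-1}}=O(\gamma(U_T))$. Therefore
\[
\err(\cP,\Atr)=O\big(\sqrt{\ln(2/c)}\big)\cdot\E\gamma(U_T).
\]

\paragraph{Returning to the variance.}
By concavity, $\gamma(U_T)\le\gamma(\Var_T)+\gamma(cT)$. Each $\ps_t$ lies in $[c/8,1-c/8]$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least half of the steps, and then $\Var_T\ge cT/20$. Hence $\gamma(cT)=O(\E\gamma(\Var_T))$, which completes the proof.
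\end{proof}

\appendix
\section{Facts About the Truthful Forecaster}
Throughout the appendix, the setting is $c$-smoothed and $p_t=\ps_t$.

\begin{fact}\label{fact:smooth}
(i) Every $c$-smooth $p$ satisfies $\E\min\{p,1-p\}\ge c/4$.

(ii) Let $N\ge1$ be an integer. With probability at least $1-T^2/(2Nc)$, every $\alpha\in[0,1]$ has a grid point $\theta\in\{0,1/N,\dots,1\}$ with $|\theta-\alpha|\le1/N$ and $\{t:p_t<\alpha\}=\{t:p_t<\theta\}$.
\end{fact}

\begin{proof}
For (i), integrate $\Pr[\min\{p,1-p\}>y]\ge1-2y/c$ over $[0,c/2]$. For (ii), two given forecasts share a cell $[i/N,(i+1)/N)$ with probability at most $1/(Nc)$. Suppose that no two do. If the cell containing $\alpha<1$ holds a forecast below $\alpha$, take its right endpoint. Otherwise take its left endpoint. The value $\alpha=1$ is itself a grid point.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{sec:chain}
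We use two standard inequalities for martingale differences $\xi_t$. If they are real, Burkholder's inequality~\cite{Bur73} states that $\E(\sum_t\xi_t)^4\le C\,\E(\sum_t\xi_t^2)^2$. If they lie in $\mathbb R^k$, then $\E\|\sum_t\xi_t\|_r^2\le(r-1)\sum_t\E\|\xi_t\|_r^2$ for $r\ge2$, by the $2$-smoothness of $\ell_r$ (see~\cite{Pin94}). Taking $r=2+\ln k$ gives
\begin{equation}\label{eq:nem}
\E\Big\|\sum_t\xi_t\Big\|_\infty^2\le C\ln(2k)\sum_t\E\|\xi_t\|_\infty^2.
\end{equation}

\begin{proof}
Split each cell into $k=\lceil nd/(cv)\rceil$ equal pieces, which form level $0$. Halve the pieces repeatedly to form levels $1,\dots,m$, where $m=\lceil\log_2v\rceil$. A piece at level $i$ has length at most $2^{-i}cv/n$. An initial segment of a cell is a disjoint union of a prefix of its level-$0$ pieces, at most one piece from each level $1,\dots,m$, and part of one level-$m$ piece. Write $Q(J)=\sum_ty_t|x_t-p_t|\1{p_t\in J}$.

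\paragraph{Prefixes.}
For each cell $J$, apply \eqref{eq:nem} to the values of $M$ on its $k$ prefixes. Their largest square has expectation at most $C\ln(2k)\,\E Q(J)$. Summing over cells and using Jensen's inequality, the expected maximum of $|M|$ over all prefixes is $O(\sqrt{v\ln(2k)})$.

\paragraph{Pieces.}
Fix a level $0\le i\le m$. Given the history through step $s$, consider the later steps $t$ with $y_t=1$ whose forecast falls in the same piece as $p_s$. By smoothness, their expected number is at most $n\cdot(2^{-i}cv/n)/c=2^{-i}v$. Expanding the square and using $2^i\le2v$, we get
\[
\E\sum_{J\text{ at level }i}Q(J)^2\le v\,(1+2\cdot2^{-i}v)\le4v^22^{-i}.
\]
Burkholder's inequality gives $\E M(J)^4\le C\,\E Q(J)^2$. So the expected maximum of $|M(J)|$ at level $i$ is $O(2^{-i/4}\sqrt v)$, and these bounds sum to $O(\sqrt v)$.

\paragraph{The remainder.}
Part of a level-$m$ piece contributes at most the largest $Q(J)$ at level $m$. By the last display, this has expectation at most $2v2^{-m/2}\le2\sqrt v$.
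\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{sec:regret}
\begin{proof}
We begin with the expectation. Since $R\le T$, and by the symmetry $(x,p)\mapsto(1-x,1-p)$, it suffices to show that $\E\sup_\alpha Y_\alpha^-=O\big(\sqrt{T\ln(2+1/(c\sqrt T))}\big)$.

Let $d_0$ be the power of two in $(\frac1{2\sqrt T},\frac1{\sqrt T}]$, and let $d_j=2^jd_0$. For a threshold $\alpha$, put $a_j=\max\{0,(\lfloor\alpha/d_j\rfloor-1)d_j\}$. Then $\alpha-a_j<2d_j$, and $\alpha-a_j\ge d_j$ whenever $a_j>0$. The $a_j$ are nonincreasing and vanish once $d_j=1$. So $[0,\alpha)$ is the disjoint union of $[a_0,\alpha)$ and the intervals $[a_{j+1},a_j)$.

\paragraph{Forecasts near the threshold.}
The interval $[a_0,\alpha)$ consists of at most two initial segments of cells of length $d_0$. On it, $x_t-\alpha\le x_t-p_t$. Lemma~\ref{lem:chain}, with $y_t=1$ and $n=v=T$, bounds the expected supremum of its contribution by $O(\sqrt{T\ln(2+d_0/c)})$.

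\paragraph{Forecasts far from the threshold.}
The interval $[a_{j+1},a_j)$ consists of at most three dyadic intervals of length $d_j$, all lying below $\alpha-d_j$. Each such interval $J$ contributes at most
\[
X_J=\sum_t(x_t-p_t-d_j)\1{p_t\in J}.
\]
Given the past and $p_t\in J$, the increment $\xi$ of this sum has mean $-d_j$ and satisfies $|\xi|\le2$. By Taylor's theorem, for every real $u$,
\[
\E(u+\xi)_+^3-u_+^3\le-3d_ju_+^2+12u_++24\le36/d_j.
\]
Each step affects at most one interval of length $d_j$, so $\sum_J\E(X_J)_+^3\le36T/d_j$. Hence $\E\max_J(X_J)_+\le(36T/d_j)^{1/3}=O(2^{-j/3}\sqrt T)$. Summing over $j$ gives $O(\sqrt T)$ and proves the bound on $\E R$.

\paragraph{The tail.}
Let $\lambda=\max\{s/T,\sqrt{sc/T}\}\le1$ and $\zeta=\min\{1,\lambda/c\}$. Then $\lambda s=I(s)$ and $T\zeta\lambda\le s$. Fix a threshold $\theta$. Given the past and $p_t<\theta$, Hoeffding's lemma gives
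\[
\E\,e^{\lambda(x_t-\theta)}\le e^{\lambda^2/8-\lambda(\theta-p_t)}.
\]
The right side exceeds $1$ only if $p_t\in(\theta-\lambda/8,\theta)$, which has probability at most $\zeta$ given the past. So each step multiplies $e^{\lambda Y_\theta^-}$ by a factor of conditional mean at most $1+\zeta(e^{\lambda^2/8}-1)\le e^{\zeta\lambda^2/4}$. Therefore
\[
\Pr[Y^-_\theta>s]\le e^{T\zeta\lambda^2/4-\lambda s}\le e^{-3I(s)/4},
\]
and the same bound holds for $Y^+_\theta$. Apply Fact~\ref{fact:smooth}(ii) with $N=\lceil Te^{I(s)/4}\rceil$. On its event, moving from $\alpha$ to $\theta$ changes $Y^\pm$ by at most $T/N\le1$. We conclude that
\[
\Pr[R>s+1]\le\frac{T^2}{2Nc}+2(N+1)e^{-3I(s)/4}\le\frac{7T}c\,e^{-I(s)/4}.\qedhere
\]
\end{proof}

\end{document}
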